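# Occupancy Estimation Without Pilot Data: Blind Identification of Linear Systems With Persistently Exciting Integer Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether the dynamics of a building can be identified from environmental measurements when its occupants are never counted. The building is an exponentially stable linear system with a bounded, stationary, integer-valued input, observed in independent stationary Gaussian noise of unknown spectrum. We assume that the input is persistently exciting and that no nonzero integer signal of finite duration produces zero output. The first condition is necessary even when the input is known, and the second even when the system is known. We prove that together they determine, from the law of the output, the minimal number of inputs and the transfer matrix up to an invertible matrix over $\mathbb Q(z)$. The system may have fewer outputs than inputs, and no independence or mixing of the inputs is required. In a compact model class with a known occupancy bound, only finitely many systems remain. For ergodic inputs and bounded noise spectrum, a regularized moment estimator converges to this finite set, at rate $n^{-1/2}$ in classes of finite order. The proofs rest on a rigidity theorem: every exponentially stable linear relation among bounded integer signals is generated by finite integer recurrences.**

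***Note to Practitioners*—Occupancy estimators are commonly calibrated by counting people for several days. Under a linear time-invariant model with Gaussian noise, the fact that people come in whole numbers can take the place of this calibration, up to finitely many alternatives. We also give physical conditions that select the correct alternative. These can hold even when several rooms share one CO₂ sensor. The results describe the information contained in long records. They do not provide a fast algorithm or a required record length, and we report no experiments.**

***Index Terms*—Blind identification, deconvolution, integer-valued signals, occupancy estimation, persistency of excitation.**

## I. Introduction

### A. Motivations and Objective

Ebadat, Bottegal, Varagnolo, Wahlberg and Johansson [1] asked how far software can replace hardware people counters. Their scheme has two tiers. The first identifies the room from *pilot data*, in which the occupancy is recorded. The second recovers the occupancy by regularized deconvolution. They single out the availability of pilot data as their main assumption, and they propose whole buildings as a further goal.

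In [1], the fact that occupancy is an integer is used only in the second tier. Our objective is to determine how far this fact can replace the pilot data in the first tier, for any number of rooms and sensors.

The obstacle is that occupancy violates the usual hypotheses of blind identification. It follows schedules, is correlated across rooms, and stays constant over long periods. Many patterns never occur. We therefore use only the condition that identification with a *known* input already needs, namely persistency of excitation.

### B. Related Work

Blind occupancy estimators based on likelihood methods are proposed and tested in [2]. In [3], pilot data from one room are transferred to other rooms through a gray-box model. Blind identification of ARX models with piecewise constant inputs is studied in [4].

The closest theory concerns blind deconvolution with discrete inputs. The noiseless problem is treated by Li [5] and by Gamboa and Gassiat [6]. Consistent and asymptotically normal estimators in noise are given by Gassiat and Gautherat [7], [8] and by Gautherat and Gayraud [9]. The hypotheses of this theory, as listed in [9, Secs. 2 and 4], include:

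- one input and an invertible filter;
- white Gaussian noise;
- positive probability for *every* finite word over the input alphabet;
- for the rate, a central limit theorem for the empirical moments.

We need none of these. On the other hand, those works allow unknown alphabets and noncausal summable filters, which we do not consider.

Systems with more finite-alphabet inputs than outputs are studied in [10] for instantaneous mixtures and in [11] for binary sources with finite impulse responses. The recent work [12] identifies noiseless, fully observed systems with sparse real inputs. It uses a volume criterion and a scattering condition stronger than persistency of excitation.

The scalar case of our rigidity theorem follows from the theorem of Szegő and Helson that finitely valued sequences with a spectral gap are periodic; see [13]. The passage from real to integer *polynomial* annihilators is elementary and appears in [14]. Our determinant argument adapts Borel's proof of rationality for integer power series [15]. Removing Gaussian noise from moments is used in [7]–[9], and polynomial interpolation is used to convert moment errors into parameter errors in [16].

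### C. Statement of Contributions

We consider exponentially stable systems with bounded stationary integer inputs and independent stationary Gaussian noise.

1. We describe all exponentially stable linear relations among bounded integer signals (Theorem 1).
2. Under the two necessary conditions (A1) and (A2) of Section II, we show that the blind ambiguity is confined to invertible matrices over $\mathbb Q(z)$ (Theorem 2).
3. In a compact class with a known occupancy bound, we show that the ambiguity is finite. For ergodic inputs and bounded noise spectrum, we estimate the system consistently up to this ambiguity, at rate $n^{-1/2}$ if the class has finite order (Theorem 4).
4. We give conditions under which the estimator selects the true system (Corollaries 6 and 7). For example, consider almost any choice of $d$ well-mixed rooms, each of which sometimes holds exactly one person. Under the assumptions in item 3, a *single* sensor identifies all $2d$ parameters, up to room labels, at rate $n^{-1/2}$.

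To our knowledge, this is the first blind identification theory for noisy systems with integer inputs in which persistency of excitation is the only richness condition on the input.

### D. Structure of the Manuscript

Section II states the problem, and Section III determines what is identifiable. Section IV constructs the estimator, and Section V analyzes it. Section VI adds physical information and returns to occupancy estimation. Section VII concludes. All proofs are in the Appendix.

## II. Problem Definition and Methodology

Signals are indexed by $\mathbb Z$, and $z$ denotes the delay, $(zu)(k)=u(k-1)$. A real transfer matrix $G=\sum_{t\ge0}g(t)z^t$ is called *stable* if its coefficients decay exponentially. We write $\|G\|$ for the sum of the absolute values of all entries of all $g(t)$. For vectors, $|\cdot|$ is the maximum norm.

A *model* with $d$ rooms and $m$ sensors is a triple $\theta=(G,o,w)$, where

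- $G$ is a stable $m\times d$ transfer matrix;
- the occupancy $o$ is a bounded stationary process with values in $\mathbb Z^d$;
- the noise $w$ is a zero-mean stationary Gaussian process in $\mathbb R^m$, independent of $o$.

We observe only the output, measured from a known baseline:

$$c=Go+w. \tag{1}$$

When stable, the CO₂ and temperature model of [1, eq. (2)] has this form, with $m=2$, $d=1$ and colored noise. Weekly schedules are included by taking a uniformly random time origin.

We use two assumptions.

**(A1) Persistency of excitation.** For every $p$, the block matrix $\big(\mathbb E\,o(-i)o(-j)^T\big)_{i,j=0}^{p}$ is positive definite.

**(A2) Visibility.** $Gu\neq0$ for every nonzero integer signal $u$ of finite support.

Let $\operatorname{supp}o$ be the support of the law of $o$ in the product topology. It is a compact shift-invariant set of signals. Condition (A1) says that no nonzero polynomial row $P$ annihilates this set. Condition (A2) says that the columns of $G$ are linearly independent over $\mathbb Q(z)$, the field of rational functions with rational coefficients. This is possible with $m=1$ and any $d$.

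For one room with ergodic occupancy, the two conditions say only that $o$ is not periodic and $G\ne0$.

Each tier of [1] needs one of these conditions. If $Po=0$, then $G$ and $G+FP$ give the same output for every stable $F$, so even pilot data cannot identify $G$. If $Gu=0$, then $o$ and $o+u$ give the same output, so even knowledge of $G$ cannot separate them. Our method is to show that the two conditions together also control the problem in which both $G$ and $o$ are unknown.

## III. Identification of the Building Model

If two models explain the same output, their inputs satisfy a linear relation $Gu-G'u'=0$. This relation has real coefficients and infinite memory. Our first result reduces it to relations with integer coefficients and finite memory.

Let $X$ be a shift-invariant set of $\mathbb Z^d$-valued signals with a common bound, and define

$$\mathcal R(X):=\{P\in\mathbb Q[z]^{1\times d}: Pu=0\text{ for all }u\in X\}.$$

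This is a free $\mathbb Q[z]$-module of rank at most $d$. Let the rows of $R$ be a basis, scaled to have integer coefficients.

**Theorem 1 (Rigidity).** *A stable transfer matrix $H$ satisfies $Hu=0$ for all $u\in X$ if and only if $H=FR$ for some stable $F$. In particular, if $\mathcal R(X)=\{0\}$, then $H=0$.*

Integrality is essential. If $u$ is a unit impulse, the real signal $(u,e^zu)$ satisfies a stable relation but no polynomial one.

**Theorem 2 (Blind identifiability).** *Let $(G,o,w)$ satisfy (A1) and (A2). Let $(G',o',w')$ be any model, with any number $d'$ of rooms, whose output has the same law. Then $w'$ has the law of $w$, and $d'\ge d$. If $d'=d$, the second model also satisfies (A1) and (A2), and*

$$G=G'T\qquad\text{for some }T\in GL_d(\mathbb Q(z)). \tag{2}$$

*Remark 3:* No matrix can be excluded from (2) in general. Write $T=P/a$, where the matrix $P$ and the scalar $a$ are integer polynomials, and suppose that $G$ and $G'=GT^{-1}$ are stable. Let $s$ be i.i.d. and uniform on $\{0,1\}^d$. The integer inputs $o=as$ and $o'=Ps$ are persistently exciting, and $Go=G'o'$. The simplest instance is $T=1/2$: people who always come in pairs cannot be distinguished from single people with twice the emission.

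## IV. Construction of the Blind Estimator

Fix $d$, an occupancy bound $M\ge1$, and a set $\mathcal K$ of stable $m\times d$ transfer matrices that is compact for $\|\cdot\|$. Let $\Theta$ be the set of all models with transfer matrix in $\mathcal K$ and occupancy in $\{0,\dots,M\}^d$. No parametric form is imposed on the occupancy law or on the noise covariance.

We say that $\mathcal K$ has *finite order* if there are $r$ and $\rho\in(0,1)$ with the following property. Every member of $\mathcal K$ equals $B/a$, where $B$ is a matrix polynomial and $a$ a scalar polynomial, both of degree at most $r$, with $a(0)=1$ and $a(z)\ne0$ for $|z|<1/\rho$.

Let $\mathcal M_s$ be the set of monomials of degree at most $s$ in the entries of $c(1),\dots,c(s)$. For $f\in\mathcal M_s$, let $\mu_\theta(f)$ be its expectation under $\theta$. Given $c(1),\dots,c(n)$, put

$$\widehat\mu_n(f):=\frac1n\sum_{k=0}^{n-s}f\big(c(k+1),\dots,c(k+s)\big),$$

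where an empty sum is zero. We compare families of moments with the metric

$$D(\mu,\mu'):=\sum_{s\ge1}e^{-s^2}\min\Big\{1,\max_{f\in\mathcal M_s}|\mu(f)-\mu'(f)|\Big\}.$$

Let $\gamma(G)$ be the total static gain, that is, the sum of the entries of $G(1)$. With $\lambda_n=n^{-1/4}$, the estimator $\widehat\theta_n$ is any model within $1/n$ of the infimum

$$\inf_{\theta'=(G',o',w')\in\Theta}\ D(\widehat\mu_n,\mu_{\theta'})-\lambda_n\gamma(G'). \tag{3}$$

By separability, it can be chosen measurably from a fixed countable subset of $\Theta$. We denote its transfer matrix by $\widehat G_n$.

The first term in (3) measures the fit. The second favors a large response per person, and hence an explanation with few people.

## V. Characterization of the Blind Estimator

Let $(G,o,w)\in\Theta$ be the true model. The *identified set* $\mathcal S$ consists of the transfer matrices of all models in $\Theta$ with the same output law. No procedure based on $c$ can distinguish these models. Let $\mathcal S^*$ be the set of maximizers of $\gamma$ on $\mathcal S$.

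**Theorem 4.** *Suppose that the true model belongs to $\Theta$ and satisfies (A1) and (A2).*

*a) The set $\mathcal S$ is finite.*

*b) If $o$ is ergodic and $w$ has a bounded spectral density, then $\operatorname{dist}(\widehat G_n,\mathcal S^*)\to0$ in probability.*

*c) If, in addition, $\mathcal K$ has finite order, then*

$$\operatorname{dist}(\widehat G_n,\mathcal S^*)=O_P(n^{-1/2}). \tag{4}$$

*Remark 5:* The rate (4) is the usual parametric rate obtained with $n$ samples of pilot data. It holds at every noise level, with a constant that depends on the true model and on $\Theta$. It needs no mixing condition, although the empirical moments of an ergodic process may converge arbitrarily slowly. The reason is that (3) can fit the occupancy pattern that actually occurred, so only the fluctuations of the noise limit the rate.

## VI. Accounting for Additional Information

Throughout this section the true model belongs to $\Theta$, $o$ is ergodic, and $w$ has a bounded spectral density.

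### A. Well-Mixed Rooms With One Sensor

Consider $d$ well-mixed rooms that feed a common exhaust duct with one sensor. Mass balance gives

$$G=\Big[\frac{\beta_1z}{1-\alpha_1z}\ \cdots\ \frac{\beta_dz}{1-\alpha_dz}\Big]. \tag{5}$$

Let $\mathcal K$ consist of these systems with $0\le\alpha_i\le\rho<1$ and $0\le\beta_i\le\beta_{\max}$. This class has finite order.

**Corollary 6.** *Suppose that the $2d$ true parameters are algebraically independent over $\mathbb Q$, as holds for Lebesgue-almost every choice. Let $o$ satisfy (A1), and let the values taken by each $o_i$ have greatest common divisor one. Then $Gu\ne0$ for every nonzero bounded integer signal $u$, and $\mathcal S^*$ consists of the column permutations of $G$. Hence, after relabeling the rooms,*

$$\|\widehat G_n-G\|=O_P(n^{-1/2}).$$

The exceptional set of parameters does not depend on the occupancy process.

### B. Positive Systems

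An occupant can only add CO₂, so it is natural to require nonnegative impulse responses. We say that *lone visits occur* if, for every room $i$ and every $L$, the following event has positive probability: the building is empty during $[-L,L]$, except for one person in room $i$ at time $0$. This implies (A1).

**Corollary 7.** *Suppose that all members of $\mathcal K$ have nonnegative impulse responses, that $G$ satisfies (A2), and that lone visits occur. Then every element of $\mathcal S^*$ is obtained from $G$ by permuting its columns and shifting them in time.*

Here the dynamics may have infinite order.

### C. Deconvolution of the Occupancy Levels

Fix a finite window $I\subset\mathbb Z$. A window in the past corresponds to online monitoring, and a two-sided window to offline estimation. Following [1], the *accuracy* of a rule that estimates $o(0)$ from $c|_I$ is the probability that it is exactly right. We evaluate it on an independent test record.

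**Proposition 8.** *Assume (A1). Suppose that $\mathcal S^*$ consists of column permutations of $G$ and that $Gu\ne0$ for every nonzero bounded integer signal $u$, as in Corollary 6. Let $w|_I$ have nonsingular covariance. Then, after relabeling the rooms, the accuracy of the maximum a posteriori rule computed from $\widehat\theta_n$ converges in probability to the largest accuracy of any rule based on $c|_I$.*

In this setting, no amount of pilot data can improve the limiting accuracy.

## VII. Conclusion

For exponentially stable systems with bounded stationary integer inputs and Gaussian noise, the conditions needed by the two tiers of [1] separately also give blind identifiability, up to an arithmetic ambiguity. In compact classes with an occupancy bound, this ambiguity is finite. Under the assumptions of Theorem 4c), dispensing with pilot data leaves the rate of convergence unchanged.

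Three questions remain. The first is to find an efficient algorithm, since (3) is nonconvex and infinite dimensional. The second is to obtain explicit constants, and rates for classes of infinite order. The third is to treat ventilation under feedback, which makes the mass balance nonlinear.

## Appendix

We repeatedly use the following fact.

**(P)** Given a nonzero scalar polynomial $a$ and a bound, the integer solutions of $ay=0$ within that bound have a common period.

Indeed, a solution is determined by $\deg a$ consecutive values. The solutions therefore form a finite set, which the shift permutes.

### Proof of Theorem 1

Sufficiency is clear. For necessity we may assume that $H=\sum_t h(t)z^t$ is a row. There are three steps: *i)* treat the case without recurrences; *ii)* reduce the general case to periodic signals; *iii)* treat periodic signals.

*i)* Suppose that $\mathcal R(X)=\{0\}$ and $H\ne0$. After dividing $H$ by a power of $z$ and permuting coordinates, we may assume $h_1(0)\ne0$.

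For every $n$, the vectors $(u(0),\dots,u(n-1))$ with $u\in X$ span $\mathbb Q^{dn}$. Otherwise a nonzero rational functional would vanish on them, and shift invariance would turn it into a nonzero element of $\mathcal R(X)$. Take $dn$ independent such vectors as the columns of a matrix $W$. Its entries are integers, so $|\det W|\ge1$.

For $j=0,\dots,n-1$, replace the coordinate $u_1(j)$ in each column by

$$\sum_{t=0}^{j}h(t)u(j-t)=-\sum_{t>j}h(t)u(j-t).$$

The left side shows that this is a block triangular transformation with determinant $h_1(0)^n$. The right side shows that the new entries are at most $C\tau^j$ in absolute value, where $C$ and $\tau\in(0,1)$ do not depend on $n$. Enlarge $C$ so that it also bounds the unchanged entries. Hadamard's inequality, applied to the rows, gives

$$|h_1(0)|^n\le\big(C\sqrt{dn}\big)^{dn}\,\tau^{n(n-1)/2}.$$

This is false for large $n$. Hence $H=0$.

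*ii)* In general, the Smith normal form gives $U\in GL_d(\mathbb Q[z])$, with rows $U_i$, and nonzero $a_1,\dots,a_q\in\mathbb Q[z]$ such that $a_1U_1,\dots,a_qU_q$ is a basis of $\mathcal R(X)$. Scale $U$ to have integer coefficients. Put $K=HU^{-1}$, which is stable, and $y=Uu$ for $u\in X$.

The signals $(y_{q+1},\dots,y_d)$ are integer valued, have a common bound, and satisfy no nonzero relation over $\mathbb Q[z]$. With $a=a_1\cdots a_q$,

$$0=aHu=\sum_{i>q}aK_iy_i.$$

Step *i)* gives $aK_i=0$, and therefore $K_i=0$, for $i>q$. Thus $H=\sum_{i\le q}K_iU_i$.

*iii)* By (P), there is $N\ge1$ with $(1-z^N)U_i\in\mathcal R(X)$ for all $i\le q$. Let $B_i$ be the real polynomial of degree less than $N$ that agrees with $K_i$ at the $N$th roots of unity. Then $K_i=(1-z^N)K_i'+B_i$ with $K_i'$ stable, and

$$H=\sum_{i\le q}K_i'(1-z^N)U_i+B,\qquad B:=\sum_{i\le q}B_iU_i.$$

The real polynomial row $B$ therefore annihilates $X$. Write $B=\sum_j\xi_jP_j$, where the real numbers $\xi_j$ are linearly independent over $\mathbb Q$ and $P_j\in\mathbb Q[z]^{1\times d}$. Each $P_ju$ is rational valued, so $Bu=0$ forces $P_ju=0$. Hence $H$ is a combination of elements of $\mathcal R(X)$ with stable coefficients. ∎

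### Proof of Theorem 2

We *i)* remove the noise and *ii)* apply Theorem 1 to pairs of inputs.

*i)* Let $\ell$ be a linear functional of finitely many samples. Since $Go$ is bounded and independent of $w$,

$$\lim_{t\to\infty}t^{-2}\log\mathbb E\,e^{t\ell(c)}=\tfrac12\operatorname{Var}\ell(w).$$

So $w$ and $w'$ have the same law. Dividing characteristic functions shows that $Go$ and $G'o'$ have the same law. Stable filters are continuous on uniformly bounded sets of signals, and the supports of the inputs are compact. It follows that

$$G(\operatorname{supp}o)=G'(\operatorname{supp}o'). \tag{6}$$

*ii)* Let $X$ be the set of pairs $(u,u')\in\operatorname{supp}o\times\operatorname{supp}o'$ with $Gu=G'u'$. It is shift invariant, and by (6) it projects onto both supports. Write a basis of $\mathcal R(X)$ as the $q$ rows of $[R,\,-R']$. Theorem 1 gives a stable $F$ with

$$G=FR,\qquad G'=FR',\qquad Ru=R'u'\ \text{ on }X.$$

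If a row $p$ over $\mathbb Q[z]$ satisfies $pR'=0$, then $pR$ annihilates $\operatorname{supp}o$. By (A1), $pR=0$, and independence of the basis gives $p=0$. So $R'$ has full row rank, and $q\le d'$.

If $Rv=0$ for a column $v$ over $\mathbb Z[z]$, then $Gv=0$, and (A2) gives $v=0$. So $R$ has full column rank, and $d\le q\le d'$.

If $d'=d$, both matrices are square and nonsingular, and (2) holds with $T=R'^{-1}R$. In particular, $G'$ satisfies (A2). Finally, suppose that a polynomial row $P$ annihilates $\operatorname{supp}o'$. On $X$ we have

$$P\operatorname{adj}(R')Ru=\det(R')Pu'=0.$$

By (A1), $P\operatorname{adj}(R')R=0$, so $P=0$. Thus $o'$ satisfies (A1). ∎

### Auxiliary Results for Theorem 4

We write $\mu$ for the moments of the true model.

**Lemma A.** *Let a stable $H$ satisfy (A2), and fix $M$. There are $N,L\ge1$ and $\eta>0$ with the following property. If $u$ is an integer signal bounded by $M$ and $|(Hu)(j)|\le\eta$ for all $|j-k|\le L$, then $u(k)=u(k-N)$.*

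*Proof:* Let $X$ be the set of integer signals bounded by $M$ with $Hu=0$. Theorem 1 gives $H=FR$, and (A2) forces $R$ to be square and nonsingular. Thus $\det(R)u=0$ on $X$. By (P), the elements of $X$ have a common period $N$.

Suppose that no $L,\eta$ work for this $N$. After shifting, we obtain integer signals $u^{(l)}$ bounded by $M$ with $u^{(l)}(0)\neq u^{(l)}(-N)$ and $|Hu^{(l)}|\le1/l$ on $[-l,l]$. A pointwise limit along a subsequence belongs to $X$ and is not $N$-periodic, a contradiction. ∎

**Lemma B.** *Let $\theta_j=(G_j,o_j,w_j)\in\Theta$ satisfy $D(\mu_{\theta_j},\mu)\to0$. Along a subsequence, $G_j$ converges in norm, the law of $o_j$ converges weakly, and every covariance of $w_j$ converges. The limit is a model in $\Theta$ with the true output law.*

*Proof:* The set $\mathcal K$ is compact, and so is the set of stationary laws on a finite alphabet. The variances of $w_j$ are bounded by the second moments of the output, so all its covariances are bounded. A diagonal argument gives the subsequence, and the limiting covariances define a stationary Gaussian process.

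All moments pass to the limit, so the limit model has moments $\mu$. The sum of a bounded vector and a Gaussian vector has a finite moment generating function. Its law is therefore determined by its moments. ∎

For $\bar G\in\mathcal K$, let $J_n(\bar G)$ be the infimum of $D(\widehat\mu_n,\mu_\theta)$ over the models in $\Theta$ with transfer matrix $\bar G$.

**Lemma C.** *Under the assumptions of Theorem 4b), $J_n(\bar G)=O_P(n^{-1/2})$ for each $\bar G\in\mathcal S$, and $D(\widehat\mu_n,\mu)\to0$ in probability.*

*Proof:* The variable $J_n(\bar G)$ depends only on $c$. We may thus compute its law under a model $(\bar G,\bar o,w)\in\Theta$ with the true output law. By Theorem 2, the noise of this model has the true law. Below, $K_s$ denotes various constants, independent of $n$, of size $\exp(O(s\log(s+1)))$.

Condition on $\bar o$. Let $o^\circ$ be the $n$-periodic signal that agrees with $\bar o$ on $1,\dots,n$. Shifting $o^\circ$ by a uniformly random phase gives a stationary process, and hence a model $\theta^\circ\in\Theta$ with transfer matrix $\bar G$ and noise $w$. For $x=\bar G\bar o$ and $x^\circ=\bar Go^\circ$,

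$$\sum_{k=1}^n|x(k)-x^\circ(k)|\le M\sum_{t\ge1}t\,\|\bar g(t)\|<\infty. \tag{7}$$

For $f\in\mathcal M_s$, put $\tilde f(y)=\mathbb E f\big(y+(w(1),\dots,w(s))\big)$. By Hölder's inequality and Gaussian moment bounds, $\tilde f$ and its first derivatives are at most $K_s$ in absolute value on $|y|\le M\|\bar G\|$.

Now $n\,\mathbb E[\widehat\mu_n(f)\mid\bar o]$ is a sum of values of $\tilde f$ on windows of $x$. The quantity $n\,\mu_{\theta^\circ}(f)$ is the corresponding sum for $x^\circ$, with at most $s$ additional terms. By (7),

$$\big|\mathbb E[\widehat\mu_n(f)\mid\bar o]-\mu_{\theta^\circ}(f)\big|\le K_s/n.$$

Each of the $mn$ noise coordinates enters at most $s$ terms of $\widehat\mu_n(f)$. The partial derivative with respect to it therefore has conditional $L^2$ norm at most $K_s/n$. Since the spectral density is bounded, the covariance matrix of $(w(1),\dots,w(n))$ has operator norm bounded uniformly in $n$. The Gaussian Poincaré inequality, $\operatorname{Var}\phi\le\|\Sigma\|_{\rm op}\,\mathbb E\|\nabla\phi\|_2^2$, gives

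$$\operatorname{Var}\big(\widehat\mu_n(f)\mid\bar o\big)\le K_s/n. \tag{8}$$

The set $\mathcal M_s$ has at most $2^{(m+1)s}$ elements. Hence

$$\mathbb EJ_n(\bar G)\le\mathbb ED(\widehat\mu_n,\mu_{\theta^\circ})\le n^{-1/2}\sum_{s\ge1}e^{-s^2}2^{(m+1)s}K_s=O(n^{-1/2}).$$

For the second claim, use the true model. The ergodic theorem gives $\mathbb E[\widehat\mu_n(f)\mid o]\to\mu(f)$ almost surely. By (8), each empirical moment converges in probability, and this implies convergence in $D$. ∎

**Lemma D.** *Let the true model satisfy (A1) and (A2), let $\mathcal K$ have finite order, and let $\bar G\in\mathcal S$. There are $C,\kappa>0$ with the following property. If $\theta_1=(\bar G,o_1,w_1)$ and $\theta_2=(G',o_2,w_2)$ belong to $\Theta$, with $\|G'-\bar G\|\le\kappa$ and $D(\mu_{\theta_i},\mu)\le\kappa$ for $i=1,2$, then*

$$\|G'-\bar G\|\le C\,D(\mu_{\theta_1},\mu_{\theta_2}).$$

*Proof:* We *i)* reduce to a finite set of output windows, *ii)* test against interpolating polynomials, and *iii)* use persistency of excitation. All implied constants are uniform over the models in the statement, once $\kappa$ is small.

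*i)* Write $\bar G=B/a$ and $G'=B'/a'$ as in the definition of finite order. Then $\|a\|,\|a'\|\le2^r$ and $\|1/a\|,\|1/a'\|\le(1-\rho)^{-r}$. Put

$$\Delta=a(G'-\bar G),\qquad\delta=\|\Delta\|,\qquad\varepsilon=D(\mu_{\theta_1},\mu_{\theta_2}).$$

By Theorem 2, $B$ satisfies (A2). Take $N,L$ from Lemma A for $B$, and let $I=\{-2r-N-L,\dots,L\}$. Since $B$ is a polynomial, the vectors $Y_i=(Bo_i)|_I$ lie in a fixed finite set $\mathcal Y$. The vector $(ac)|_I$ equals

$$Y_1+W_1\ \text{ under }\theta_1,\qquad Y_2+e+W_2\ \text{ under }\theta_2.$$

Here $e=(\Delta o_2)|_I$ satisfies $|e|\le M\delta$, and $W_i=(aw_i)|_I$ is Gaussian and independent of $o_i$. Let $\Sigma_i$ be the covariance of $W_i$, and put $S=\Sigma_2-\Sigma_1$.

Let $v=(1-z^N)o_2$. Apply Lemma A to the difference of two inputs that give the same element of $\mathcal Y$. It shows that $v(0),\dots,v(-2r)$ are fixed functions of $Y_2$.

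Two further facts follow from Lemma B and Theorem 2.

- As $\kappa\to0$, both $\Sigma_i$ tend uniformly to the covariance of $(aw)|_I$. So they are bounded, and $\|S\|\to0$.
- For small $\kappa$, the least eigenvalue of $\Gamma=\big(\mathbb E\,v(-i)v(-j)^T\big)_{i,j=0}^{2r}$ is bounded away from zero.

Indeed, failure of either fact would produce a limit model with the true output law that has a different noise law or violates (A1).

*ii)* For a symmetric matrix $\Sigma$, let $\mathcal L_\Sigma=\frac12\sum_{p,q}\Sigma_{pq}\partial_p\partial_q$. These operators commute, and their exponentials act on polynomials as finite sums. For a polynomial $f$, we have $\mathbb Ef(y+W_i)=(e^{\mathcal L_{\Sigma_i}}f)(y)$.

Fix $f$. The polynomial $e^{-\mathcal L_{\Sigma_1}}f$ has bounded degree and bounded coefficients. By stationarity and the definition of $D$, its expectations at $(ac)|_I$ under the two models differ by $O(\varepsilon)$. That is,

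$$\mathbb Ef(Y_1)=\mathbb E\,(e^{\mathcal L_S}f)(Y_2+e)+O(\varepsilon).$$

Taylor expansion gives

$$\mathbb Ef(Y_1)-\mathbb Ef(Y_2)=\mathbb E\big[\nabla f(Y_2)^Te\big]+\tfrac12\mathbb E\operatorname{tr}\big(S\nabla^2f(Y_2)\big)+O\big(\varepsilon+\delta^2+\|S\|^2\big). \tag{9}$$

By Hermite interpolation, a polynomial can have arbitrarily prescribed values, gradients and Hessians on the finite set $\mathcal Y$. We use finitely many fixed polynomials that vanish on $\mathcal Y$. For these, the left side of (9) is zero whatever the laws of $o_1$ and $o_2$ are.

First prescribe zero gradients and one common Hessian at all points of $\mathcal Y$. Letting this Hessian run through a basis of the symmetric matrices gives $\|S\|=O(\varepsilon+\delta^2+\|S\|^2)$. Since $\|S\|$ is small,

$$\|S\|=O(\varepsilon+\delta^2).$$

Next prescribe the gradient to be a coordinate vector multiplied by a component of $v(-j)$. This is possible because $v(-j)$ is a fixed function of $Y_2$. Then (9) gives

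$$\mathbb E\big[(\Delta o_2)(-t)\,v(-j)^T\big]=O(\varepsilon+\delta^2),\qquad0\le t\le r+N,\quad0\le j\le2r. \tag{10}$$

*iii)* The matrix $Q=a'\Delta=aB'-a'B$ is a polynomial $\sum_{i=0}^{2r}Q_iz^i$. Since $Qv=a'(1-z^N)\Delta o_2$, the vector $(Qv)(0)$ is a combination, with bounded coefficients, of the vectors $(\Delta o_2)(-t)$ in (10). Therefore

$$[Q_0\ \cdots\ Q_{2r}]\,\Gamma=O(\varepsilon+\delta^2).$$

The bound on $\Gamma^{-1}$ yields $\|Q\|=O(\varepsilon+\delta^2)$, and so $\delta\le\|1/a'\|\,\|Q\|=O(\varepsilon+\delta^2)$. For small $\kappa$ this implies $\delta=O(\varepsilon)$. Finally, $\|G'-\bar G\|\le\|1/a\|\,\delta$. ∎

### Proof of Theorem 4

*a)* By Lemma B, $\mathcal S$ is closed in $\mathcal K$ and hence compact. It remains to show that its points are isolated.

Let $\bar G,G'\in\mathcal S$, with corresponding inputs $\bar o,o'$. By Theorem 2, $\bar o$ satisfies (A1) and $\bar G$ satisfies (A2). Take $N,\eta$ from Lemma A for $\bar G$, and suppose that $\|G'-\bar G\|\le\eta/M$.

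By (6), for each $\bar u\in\operatorname{supp}\bar o$ there is $u'\in\operatorname{supp}o'$ with $\bar G\bar u=G'u'$. At all times,

$$|\bar G(u'-\bar u)|=|(\bar G-G')u'|\le\eta.$$

Lemma A gives $(1-z^N)u'=(1-z^N)\bar u$, and consequently

$$(G'-\bar G)(1-z^N)\bar u=(1-z^N)(G'u'-\bar G\bar u)=0.$$

By (A1), $\mathcal R(\operatorname{supp}\bar o)=\{0\}$. Theorem 1 now gives $G'=\bar G$.

*b)* Put $\widehat D_n=D(\widehat\mu_n,\mu_{\widehat\theta_n})$ and $b_n=1/n+\max_{\bar G\in\mathcal S}J_n(\bar G)$. By a) and Lemma C, $b_n=O_P(n^{-1/2})$. The definition of the estimator gives, for every $\bar G\in\mathcal S$,

$$0\le\widehat D_n\le b_n+\lambda_n\big(\gamma(\widehat G_n)-\gamma(\bar G)\big). \tag{11}$$

Since $\gamma$ is bounded on $\mathcal K$, we have $\widehat D_n\to0$ in probability. Lemma C then gives $D(\mu_{\widehat\theta_n},\mu)\to0$, and Lemma B gives $\operatorname{dist}(\widehat G_n,\mathcal S)\to0$, both in probability.

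Taking $\bar G\in\mathcal S^*$ in (11) yields $\gamma(\widehat G_n)\ge\max_{\mathcal S}\gamma-b_n/\lambda_n$, and $b_n/\lambda_n\to0$ in probability. Since $\mathcal S$ is finite, the point $\bar G_n$ of $\mathcal S$ nearest to $\widehat G_n$ lies in $\mathcal S^*$ with probability tending to one.

*c)* There is a model $\theta_1\in\Theta$ with transfer matrix $\bar G_n$ and $D(\widehat\mu_n,\mu_{\theta_1})\le b_n$. With probability tending to one, Lemma D applies to $\theta_1$ and $\widehat\theta_n$, with constants common to the finitely many points of $\mathcal S$. By (11) and the inequality $|\gamma(G')-\gamma(\bar G)|\le\|G'-\bar G\|$,

$$\|\widehat G_n-\bar G_n\|\le C(\widehat D_n+b_n)\le2Cb_n+C\lambda_n\|\widehat G_n-\bar G_n\|.$$

Once $C\lambda_n\le1/2$, the left side is at most $4Cb_n$. This proves (4). ∎

### Proof of Corollary 6

The $\alpha_i$ are distinct and transcendental, and the $\beta_i$ are positive. If $Gv=0$ for a column $v$ over $\mathbb Z[z]$, the residue at $1/\alpha_i$ gives $v_i(1/\alpha_i)=0$, so $v_i=0$. Thus (A2) holds.

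Suppose that $Gu=0$ for a bounded integer signal $u$. By Lemma A, $u$ is periodic. Hence $u(k)=\sum_\zeta\widehat u(\zeta)\zeta^{-k}$, a finite sum over roots of unity with algebraic coefficients. For each $\zeta$,

$$\sum_{i=1}^d\frac{\beta_i\,\widehat u_i(\zeta)}{1-\alpha_i\zeta}=0.$$

The parameters remain algebraically independent over the algebraic numbers, so $\widehat u(\zeta)=0$. Therefore $u=0$.

Now let $G'\in\mathcal S$ have parameters $\alpha_j',\beta_j'$ and input $o'$, and write $G=G'T$ as in (2). The poles of $T$ are algebraic, so each $1/\alpha_i$ is a pole of $G'$. After permuting the columns of $G'$, we therefore have $\alpha'=\alpha$ and $\beta'_j>0$.

For $j\ne i$, the residue at $1/\alpha_j$ of the $i$th column of $G=G'T$ gives $T_{ji}(1/\alpha_j)=0$. By transcendence, $T_{ji}=0$. So $T$ is diagonal, with positive rational entries $t_i=\beta_i/\beta_i'$.

For $u\in\operatorname{supp}o$, equation (6) gives $u'\in\operatorname{supp}o'$ with $G(u-T^{-1}u')=0$. Clearing denominators and using the injectivity just proved, we get $u'=Tu$. The values of $o_i$ have greatest common divisor one, so each $t_i$ is an integer. Thus

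$$\gamma(G')=\sum_i\frac{\beta_i}{t_i(1-\alpha_i)}\le\gamma(G),$$

with equality only if all $t_i=1$. Conversely, all column permutations of $G$ belong to $\mathcal S$. The rate follows from Theorem 4c). ∎

### Proof of Corollary 7

Let $G'\in\mathcal S$, and let $\gamma_i$ and $\gamma_j'$ be the total static gains of the columns of $G$ and $G'$. Since $G'$ is nonnegative and satisfies (A2), every $\gamma'_j$ is positive.

The unit impulse in room $i$ belongs to $\operatorname{supp}o$. By (6), its response under $G$ equals $G'u^{(i)}$ for some nonnegative integer signal $u^{(i)}$. Summing over time and sensors gives

$$\gamma_i=\sum_j\gamma_j'\,n_{ji},\qquad n_{ji}:=\sum_ku^{(i)}_j(k).$$

In particular, $u^{(i)}$ has finite support. So $G=G'V$, where $V$ is a square matrix of Laurent polynomials with nonnegative integer coefficients and $V(1)=(n_{ji})$.

By (A2), $V$ is nonsingular. It therefore has no zero row, and

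$$\gamma(G)=\sum_j\gamma_j'\sum_in_{ji}\ge\gamma(G').$$

Since $G\in\mathcal S$, equality holds when $G'\in\mathcal S^*$. In that case each row of $V$ has exactly one nonzero entry, and this entry is a power of $z$. Nonsingularity places these entries in distinct columns. ∎

### Proof of Proposition 8

Relabel the rooms of $\widehat\theta_n$ so that $\widehat G_n$ is as close as possible to $G$. By Theorem 4b) and its proof, $\widehat G_n\to G$ and $D(\mu_{\widehat\theta_n},\mu)\to0$ in probability. It suffices to argue along subsequences on which both limits hold almost surely.

By Lemma B and step *i)* of the proof of Theorem 2, every limit model $(G,o',w')$ has $w'$ distributed as $w$ and $Go'$ distributed as $Go$. The map $G$ is continuous and injective on the compact set of signals with values in $\{0,\dots,M\}^d$. So $o'$ is distributed as $o$. Thus $\widehat\theta_n$ converges to the true model in the sense of Lemma B.

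Let $\varphi$ be the Gaussian density of $w|_I$. The true joint density of $(o(0),c|_I)$ is

$$p(j,y)=\mathbb E\big[\mathbb 1\{o(0)=j\}\,\varphi\big(y-(Go)|_I\big)\big].$$

The corresponding densities $p_n$ under $\widehat\theta_n$ exist for large $n$ and converge pointwise to $p$. By Scheffé's lemma, $\|p_n-p\|_{L^1}\to0$. The accuracies of any rule under $p$ and under $p_n$ differ by at most $\frac12\|p_n-p\|_{L^1}$. A rule that is optimal for $p_n$ is therefore within $\|p_n-p\|_{L^1}$ of optimal for $p$. ∎
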